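# Conditional Variance Regularization without Conditional Variance Estimation: Minimax Rates for Decision Rules with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization with side information, for bounded losses and with suboptimality averaged over the covariates. We show that guarantees in terms of the *conditional* variance of the optimal cost require no model of the conditional distribution, no smoothness, and no estimate of that variance. Suppose that a class of decision rules, finite or parametric with complexity $\kappa$, contains an optimal rule whose cost has mean conditional variance $\sigma_\star^2$. From $2n$ independent observations, a tuning-free scheme attains regret $O(\sigma_\star\sqrt{\kappa/n}+\kappa/n)$. For convex losses and convex classes, it consists of $O(\log n)$ convex programs and a validation step. For Lipschitz losses, and side information that includes a continuous covariate unused by the rules, we determine the minimax regret of every nondegenerate class at every level of conditional variance, up to a squared logarithm. The same scheme attains it. We also treat covariates of unknown intrinsic dimension and, for finite classes containing a conditionally optimal rule, arbitrarily dependent data.

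Keywords: stochastic optimization; side information; variance regularization; decision rules; minimax regret; fat-shattering dimension

## 1 Introduction

Side information helps a decision maker in two ways. It indicates which decision to take, and it explains part of the variation in the resulting cost. Having observed covariates $\gamma$, she would like to solve

$$\min_{x\in\mathcal X}\ \mathbb E\big[\ell(x,\tilde\xi)\,\big|\,\tilde\gamma=\gamma\big],\tag{SO}$$

where $\tilde\xi$ collects the uncertain parameters. Let $\pi^\star(\gamma)$ be a solution. For any decision rule $\pi$, write $\ell_\pi=\ell(\pi(\tilde\gamma),\tilde\xi)$ and define

$$\operatorname{Reg}(\pi)=\mathbb E[\ell_\pi]-\mathbb E[\ell_{\pi^\star}],\qquad \sigma^2(\pi)=\mathbb E\big[\mathbb V[\ell_\pi\mid\tilde\gamma]\big],\qquad \sigma_\star=\sigma(\pi^\star).$$

The variance of the optimal cost is $\sigma_\star^2$ plus the variance of the optimal value of (SO) across covariates. The second part reflects seasons, price levels and the like, and it may be much the larger. Must a decision maker who learns from data pay for it?

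The direct way to remove this part is to estimate the optimal value as a function of $\gamma$. That step needs regularity assumptions and brings in the curse of dimensionality. Without regularity, a rough function of $\gamma$ looks exactly like noise.

**Example 1 (A Hedging Problem).** Let $x\in[0,1]$ be the unhedged share of a position. Its cost is

$$w(\tilde\gamma)+x(\tilde z+n^{-1/2})/8,$$

where $w$ is an unknown measurable function with values in $[1/4,3/4]$, and $\tilde z$ is an independent fair sign. Each observation reveals $w(\gamma)$ and $z$. The full hedge $x=0$ is always optimal, and $\sigma_\star=0$.

Suppose that we minimize the sample mean plus $\lambda$ times the sample standard deviation of $n$ costs. The standard deviation is $1/8$-Lipschitz in $x$. The minimizer is therefore $x=1$ whenever the sample mean of $\tilde z$ is below $-n^{-1/2}-\lambda$. For the customary scaling $\lambda=O(n^{-1/2})$, the probability of this event does not vanish, so the regret is of order $n^{-1/2}$. The scheme of this paper has regret $O(\log n/n)$, whatever $w$ is.

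### 1.1 Literature Review

Kernel weights and decision rules are two standard approaches to (SO) (Bertsimas and Kallus, 2020; Ban and Rudin, 2019). Our starting point is Srivastava, Wang, Hanasusanto and Ho (2021), who penalize a Nadaraya-Watson estimate of the conditional standard deviation. At a fixed $\gamma\in\mathbb R^p$, with bandwidth $h$, their asymptotic suboptimality bound has the form $\sqrt{\mathbb V_\gamma/(nh^p)}+1/(nh^p)$, where $\mathbb V_\gamma$ is the conditional variance of the optimal cost. They assume a twice differentiable joint density, and they reduce $p$ by principal components under an eigengap condition. Wang, Hanasusanto and Ho (2024) give further generalization bounds for kernel weights.

Variance regularization without a model goes back to Maurer and Pontil (2009). Duchi and Namkoong (2019) make it convex, Xu and Zeevi (2020) sharpen its rates for rich classes, and Bennouna and Van Parys (2021) prove an optimality property. Applied to decision rules, these results involve the *unconditional* variance $\mathbb V[\ell_\pi]$, which can be of order one in Example 1. Margin conditions offer another route to fast rates (Hu, Kallus and Mao, 2022), but they fail in that example, where all decisions are nearly tied.

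The closest result we know is that of Wang, Kallus and Sun (2024, Section 2), which builds on Foster and Krishnamurthy (2021). For $A$ actions, they obtain regret $O(\sigma_\star\sqrt{\kappa/n}+\kappa/n)$ with $\kappa=A\log(A|\mathcal P|/\delta)$. They use pessimistic maximum likelihood over a class $\mathcal P$ that contains the true conditional *distribution* of every cost. Corollary 1 below needs only a class that contains an optimal *rule*. Applied to the greedy rules of $\mathcal P$, it gives their bound without the factor $A$.

For sequential problems, second-order bounds involve squared excess losses (Gaillard, Stoltz and van Erven, 2014), or the variance of the whole loss vector together with the drift of its mean (Wei, Hong and Lu, 2016). Our sequential bound involves only the conditional variance of the optimal rule.

Several of our tools are borrowed. Convex transformations of the loss are familiar from tilted risk minimization (Li et al., 2021). Lemma 1 quantifies the aversion to mean-preserving spreads described by Rothschild and Stiglitz (1970). Appendix A uses the offset method of Liang, Rakhlin and Sridharan (2015), Appendix B the descent argument of Ekeland (1974), and Appendix C the polyhedral approximation of Dudley (1974). Hiding noise in a rough mean function is a known lower-bound device in variance estimation (Wang, Brown, Cai and Levine, 2008).

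### 1.2 Our Contributions

Penalizing the plain second moment of the cost already acts as conditional variance regularization, provided that the penalty is strong enough. Its proper weight depends on $\sigma_\star$, and we show how to select that weight without estimating $\sigma_\star$. For losses in $[0,1]$, our results are as follows.

1. **A distribution-free guarantee.** For independent data, Theorem 1 bounds the regret of a tuning-free scheme in terms of the regret and conditional variance of any comparator, and the entropy of its class. The scheme is convex when the loss and the classes are.

2. **The minimax regret of general classes.** Consider Lipschitz losses and a nondegenerate class that contains an optimal rule and ignores one continuous covariate. Let $D$ be its fat-shattering dimension, and suppose $\sigma_\star\le\sigma$. Up to a squared logarithm, the minimax regret is
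$$\sup_{\alpha>0}\ s(\alpha)\min\{\alpha,\ \sigma+s(\alpha)\},\qquad s(\alpha)=\sqrt{\min\{D(\alpha)/n,1\}}.$$
One scheme attains it for all $\sigma$ (Theorem 2).

3. **Unknown intrinsic dimension.** Suppose that conditional cost differences and variances depend smoothly on $p'$ unknown linear features. Then the rate exponent depends only on $p'$, with no density or eigengap assumption (Corollary 2). The programs in this result are nonconvex.

4. **Dependent data.** For a finite class containing a rule that is conditionally optimal in every period, a sequential scheme achieves a conditional variance bound without stationarity or mixing (Theorem 3).

Section 2 collects assumptions and tools. Section 3 analyzes a fixed penalty, and Section 4 removes the tuning. Sections 5 and 6 treat minimax rates and dependent data. The longer proofs are in the appendices.

**Notation and terminology.** We write $[n]=\{1,\dots,n\}$ and $r(\pi,\pi')=(\mathbb E[(\ell_\pi-\ell_{\pi'})^2])^{1/2}$. For vectors in $\mathbb R^n$, we set $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. The letter $C$ denotes a universal constant that may change between occurrences, and $\tilde O$ hides logarithms. Suprema and minimizers are assumed measurable.

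## 2 Background

### 2.1 Decision Rules

In Sections 3–5 we assume the following.

**(A1)** The loss takes values in $[0,1]$, and (SO) has a measurable solution $\pi^\star$.

**(A2)** We observe $2n$ independent copies of $(\tilde\gamma,\tilde\xi)$, where $n\ge2$.

Averages over the two halves of the data are denoted by $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$. For a class $\Pi$ of rules, define

$$G(\pi)=\mathbb E[\ell_\pi]-\inf_{\pi'\in\Pi}\mathbb E[\ell_{\pi'}],\qquad V(\pi)=\sigma^2(\pi)+\operatorname{Reg}(\pi).$$

The difference $\operatorname{Reg}-G$ is a nonnegative constant, and $V(\pi^\star)=\sigma_\star^2$. Since $\sigma(\pi)$ is the norm of an orthogonal projection of $\ell_\pi$, we have

$$|\sigma(\pi)-\sigma(\pi')|\le r(\pi,\pi').\tag{1}$$

### 2.2 Entropy and Concentration

Any $n$ data points turn $\{\ell_\pi:\pi\in\Pi\}$ into a subset of $\mathbb R^n$. Let $H(t)$ be the logarithm of the size of its smallest $t$-net in $\|\cdot\|_n$, maximized over the data points. Nets are subsets of the set being covered. Put

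$$J(t)=\int_0^t\min\{1,\sqrt{H(u)/n}\}\,du.$$

A class of real functions *$\alpha$-shatters* points $z_1,\dots,z_N$ if there are levels $b_i$ such that, for each $\theta\in\{\pm1\}^N$, some member $f$ satisfies $\theta_i(f(z_i)-b_i)\ge\alpha$ for all $i$. The fat-shattering dimension $D(\alpha)$ is the supremum of such $N$.

We use three published results.

**(F1) Bernstein's inequality** (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $|f|\le1$, the mean of $n$ independent copies of $f$ is within $\sqrt{2\kappa\mathbb E[f^2]/n}+2\kappa/(3n)$ of $\mathbb E f$ with probability at least $1-2e^{-\kappa}$.

**(F2) Rademacher suprema.** Let $S\subset\mathbb R^n$ lie in the $\|\cdot\|_n$-ball of radius $R$ about the origin and have $u$-nets of size at most $e^{h(u)}$. For independent fair signs $\zeta$ and $\lambda\ge0$,

$$\log\mathbb E\exp\Big(\lambda\sup_{v\in S}\langle\zeta,v\rangle_n\Big)\le C\lambda\int_0^R\min\{1,\sqrt{h(u)/n}\}\,du+\frac{C\lambda^2R^2}{n}.$$

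This combines the truncated Dudley bound (Srebro, Sridharan and Tewari, 2010) with concentration for convex Lipschitz functions (Boucheron et al., 2013, Chapter 6).

**(F3) Nets from shattering** (Alon et al., 1997, Lemma 3.5). There is a universal $c_0\in(0,1/2]$ with the following property. For $u\in(0,1]$, a class of $[0,1]$-valued functions on $N$ points has a supremum-norm $u$-net of logarithmic size at most $C D(c_0u)\log^2(2N/u)$.

## 3 Generalization Bounds via Second Moments

All of our upper bounds rest on one inequality.

**Lemma 1.** *For any rules $\pi$ and $\bar\pi$,*

$$\mathbb E[\ell_\pi^2]-\mathbb E[\ell_{\bar\pi}^2]\ \ge\ \tfrac12r(\pi,\bar\pi)^2-2V(\bar\pi).$$

*Proof.* Let $\Delta=\ell_\pi-\ell_{\bar\pi}$ and $g=\mathbb E[\ell_{\bar\pi}\mid\tilde\gamma]\in[0,1]$. Then

$$\ell_\pi^2-\ell_{\bar\pi}^2=\Delta^2+2(\ell_{\bar\pi}-g)\Delta+2g\Delta\ \ge\ \tfrac12\Delta^2-2(\ell_{\bar\pi}-g)^2+2g\Delta.$$

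Optimality of $\pi^\star$ gives $\mathbb E[\Delta\mid\tilde\gamma]\ge-\mathbb E[\ell_{\bar\pi}-\ell_{\pi^\star}\mid\tilde\gamma]$, and the right-hand side is nonpositive. Hence $\mathbb E[g\Delta]\ge-\operatorname{Reg}(\bar\pi)$. Taking expectations proves the claim. ∎

The unknown function $g$ enters only as a reweighting of the covariates. A rule that solves (SO) stays optimal under every such reweighting, so the regularity of $g$ plays no role.

This suggests the regularized decision rule problem

$$\min_{\pi\in\Pi}\ \hat{\mathbb E}_1\big[\ell_\pi+\eta\,\ell_\pi^2\big].\tag{RDR}$$

Let $\hat\pi_\eta$ solve it to within $1/n$.

**Proposition 1 (Bound for a Fixed Penalty).** *Fix $\bar\pi\in\Pi$, $\eta\in(0,1]$, $t\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta/2$,*

$$G(\hat\pi_\eta)+\frac\eta4r(\hat\pi_\eta,\bar\pi)^2\le G(\bar\pi)+2\eta V(\bar\pi)+C\left(\eta t^2+J(t)+\frac{H(t)+\log(2/\delta)}{\eta n}\right).$$

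The proof is in Appendix A. When $V(\bar\pi)$ is very small, the best $\eta$ is of order one. This is far more regularization than the customary scaling in Example 1.

## 4 A Tuning-Free Regularization Scheme

Ordinary validation compares sample means. It is an instance of sample average approximation and can lose the fast rate in the same way. We instead break statistical ties in favor of the smaller second moment.

Let $\Pi=\Pi_1\cup\dots\cup\Pi_K$, where $K=1$ is allowed, and fix $\delta\in(0,1)$. Set

$$m=\min\{|\Pi|,\ K(2+\lceil\log_2n\rceil)\},\qquad \varepsilon=\sqrt{\log(6m^2/\delta)/n}.$$

1. Solve (RDR) over each $\Pi_k$, for $\eta=0$ and for $\eta=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$. This gives at most $m$ distinct candidates.

2. Let $\hat r(\pi,\pi')^2=\hat{\mathbb E}_2[(\ell_\pi-\ell_{\pi'})^2]$. Say that candidate $\pi'$ *beats* candidate $\pi$ if
$$\hat{\mathbb E}_2[\ell_\pi-\ell_{\pi'}]>4\varepsilon\hat r(\pi,\pi')+17\varepsilon^2.$$

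3. Among the unbeaten candidates, return a rule $\hat\pi$ that minimizes $\hat{\mathbb E}_2[\ell_\pi^2]$.

A candidate with the smallest validation mean is unbeaten, so $\hat\pi$ is well defined.

### 4.1 Suboptimality Bounds

**Proposition 2 (Validation Bound).** *For any set of at most $m$ candidates in $\Pi$ computed from the first half of the data, with probability at least $1-\delta/2$, every candidate $\pi$ satisfies*

$$G(\hat\pi)\le14\,G(\pi)+14\,\varepsilon\sqrt{V(\pi)}+73\,\varepsilon^2.$$

The candidates can come from any training method. Combining the two propositions gives our first main result, in which $H_k$ and $J_k$ refer to $\Pi_k$.

**Theorem 1 (Suboptimality Bound).** *Assume (A1) and (A2). Fix $k\in[K]$, $\bar\pi\in\Pi_k$ and $t\in[0,1]$, and let $\kappa=H_k(t)+\log(2m/\delta)$. With probability at least $1-\delta$,*

$$G(\hat\pi)\le C\left(G(\bar\pi)+\big(\sqrt{V(\bar\pi)}+t\big)\sqrt{\frac\kappa n}+\frac\kappa n+J_k(t)\right),\tag{2}$$

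*and consequently*

$$\operatorname{Reg}(\hat\pi)\le C\left(\operatorname{Reg}(\bar\pi)+\big(\sigma(\bar\pi)+t\big)\sqrt{\frac\kappa n}+\frac\kappa n+J_k(t)\right).\tag{3}$$

Proposition 2 and Theorem 1 are proved in Appendix B. The scheme does not use $k$, $\bar\pi$, $t$ or the entropies.

**Corollary 1 (Finite and Parametric Classes).** *Suppose that $K=1$ and $\pi^\star\in\Pi$. With probability at least $1-\delta$,*

$$\operatorname{Reg}(\hat\pi)\le C\left(\sigma_\star\sqrt{\frac\kappa n}+\frac\kappa n\right)$$

*in each of the following cases.*

*(i) $\Pi$ is finite, and $\kappa=\log(2|\Pi|/\delta)$.*

*(ii) $\Pi$ is indexed by a subset of $\mathbb R^k$ of diameter at most one, the cost is $M$-Lipschitz in the index for every $(\gamma,\xi)$, and $\kappa=k\log(2+2Mn)+\log(\log(2n)/\delta)$.*

*Proof.* Apply (3) with $\bar\pi=\pi^\star$. In case (i), take $t=0$. In case (ii), take $t=1/n$, so that $H(t)\le k\log(1+2Mn)$ and $J(t)\le1/n$. ∎

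**Remark 1.** The scheme keeps the classical guarantees. Lemma 1 also holds on $\Pi$ with $V(\pi)=\mathbb V[\ell_\pi]+G(\pi)$, by taking $g=\mathbb E[\ell_{\bar\pi}]$. The remaining proofs are unchanged, so (2) holds with this $V$ as well. Moreover, suppose that $r(\pi,\pi^\star)^2\le B\operatorname{Reg}(\pi)$ on $\Pi$. Then inequality (B.2) shows that $\operatorname{Reg}(\hat\pi)$ is at most $C$ times the regret of any unregularized candidate, plus $C(1+B)\varepsilon^2$.

**Remark 2.** The regret term in $V$ cannot be dropped from (2). In classification with deterministic labels, every rule has zero conditional variance. Yet competing with the best rule of a misspecified class can cost order $n^{-1/2}$ (Ben-David and Urner, 2014).

### 4.2 A Convex Programming Formulation

The function $y\mapsto y+\eta y^2$ is convex and increasing on $[0,\infty)$. Thus (RDR) is convex for every $\eta\ge0$ whenever $\Pi$ is convex and $\ell$ is convex in $x$.

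For example, let $\ell(x,\xi)=\max_j\{a_j(\xi)^\top x+b_j(\xi)\}$. Consider rules $\pi(\gamma)=W\phi(\gamma)$, where $\phi$ is a feature map and $W$ ranges over a polytope $\mathcal W$ of feasible coefficients. Then (RDR) is the convex quadratic program

$$\begin{array}{cl}\displaystyle\min_{W\in\mathcal W,\ y\in\mathbb R^n}&\displaystyle\frac1n\sum_{i=1}^n(y_i+\eta y_i^2)\\[2mm] \text{s.t.}&y_i\ge a_j(\xi^i)^\top W\phi(\gamma^i)+b_j(\xi^i)\qquad\forall i,j.\end{array}$$

### 4.3 Extension to High-Dimensional $\gamma$

Let $\tilde\gamma\in\mathbb R^p$, let $\mathcal X\subset[0,1]^d$ be compact, and let $\ell$ be $1$-Lipschitz in $x$ for the supremum norm. We consider the following structure.

**(A3)** For some $U\in\mathbb R^{p'\times p}$, almost every $\gamma$ satisfies $\|U\gamma\|_2\le1$ and, for all $x$,

$$\mathbb E[\ell(x,\tilde\xi)\mid\tilde\gamma=\gamma]=f_0(\gamma)+f_1(x,U\gamma),\qquad \mathbb V[\ell(x,\tilde\xi)\mid\tilde\gamma=\gamma]=f_2(x,U\gamma).$$

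The function $f_0$ is arbitrary. The functions $f_1,f_2$ are continuous in $x$. On the unit ball, their gradients in the second argument are $L$-Lipschitz and bounded in norm by $L\ge1$.

For $k\in[n]$, let $\Pi_k$ consist of the rules $\gamma\mapsto x_{j(\gamma)}$, where $x_1,\dots,x_k\in\mathcal X$ and $j(\gamma)$ is the first minimizer among $k$ affine functions of $\gamma$.

**Corollary 2 (Unknown Intrinsic Dimension).** *In this setting, assume (A1)–(A3), and let $\tau=((p+d)\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, the scheme applied to $\Pi_1,\dots,\Pi_n$ satisfies*

$$\operatorname{Reg}(\hat\pi)\le CL\left((\sigma_\star^2\tau)^{2/(p'+4)}+\tau^{2/(p'+2)}\right).$$

The proof is in Appendix C. The scheme uses none of $U$, $p'$, $L$ or $\sigma_\star$, and the relevant directions need not be principal components. These classes are nonconvex, and we make no computational claim for them.

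## 5 Minimax Rates for General Classes of Rules

Let $\mathcal X\subset[0,1]^d$. We write the side information as $\gamma=(\gamma_0,u)\in\Gamma_0\times[0,1]$, and let $\Pi$ be any class of rules that depend only on $\gamma_0$. The coordinate $u$ represents information that may move the cost without moving the optimal decision. It is needed only for the lower bound.

Let $D$ be the fat-shattering dimension of the functions $(\gamma_0,j)\mapsto\pi_j(\gamma_0)$ on $\Gamma_0\times[d]$. Define

$$s(\alpha)=\sqrt{\min\{D(\alpha)/n,1\}},\qquad \rho_n(\sigma)=\sup_{\alpha>0}\ s(\alpha)\min\{\alpha,\sigma+s(\alpha)\}.$$

The minimax regret is

$$\mathfrak M_n(\sigma)=\sup_\ell\ \inf_{\hat\pi}\ \sup_{\mathbb P}\ \mathbb E[\operatorname{Reg}(\hat\pi)].$$

Here $\ell$ ranges over $[0,1]$-valued losses, on any outcome space, that are $1$-Lipschitz in $x$ for the supremum norm. The infimum covers all procedures based on $2n$ observations, including randomized ones and those with output outside $\Pi$. The distribution $\mathbb P$ ranges over those for which some $\pi^\star\in\Pi$ solves (SO) and has $\sigma(\pi^\star)\le\sigma$.

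**Theorem 2 (Minimax Regret).** *For every such class with $D(1/4)\ge1$, every $n\ge2$ and every $\sigma\in[0,1]$,*

$$\frac{\rho_n(\sigma)}{7200}\ \le\ \mathfrak M_n(\sigma)\ \le\ C\log^2(2nd)\,\rho_n(\sigma).$$

*The scheme of Section 4, with $K=1$ and $\delta=1/n$, attains the upper bound for all $\sigma$. If $\Pi$ is convex, the lower bound holds even when only convex losses are allowed.*

The proof is in Appendix D. Evaluating the supremum gives the following rates.

| $D(\alpha)$ for $\alpha\le1/4$ | Order of $\rho_n(\sigma)$ |
|---|---|
| of order $k\le n$ | $\sigma\sqrt{k/n}+k/n$ |
| of order $\alpha^{-q}$, with $0<q<2$ | $\sigma^{1-q/2}n^{-1/2}+n^{-2/(2+q)}$ |
| of order $\alpha^{-q}$, with $q\ge2$ | $n^{-1/q}$ |

Scalar $\beta$-Hölder rules on $[0,1]^p$ have $q=p/\beta$. For them, a small conditional variance improves the exponent exactly when $\beta>p/2$. With $\beta=2$, $p\le3$ and $\sigma=0$, the rate is $n^{-4/(p+4)}$. This is the value of the fast term $1/(nh^p)$ of Srivastava et al. (2021) at their bandwidth. Here it holds on average over $\gamma$, and only the optimal rule has to be smooth.

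**Remark 3.** For nonparametric classes, the unknown optimal value has a real price. Take Hölder rules and $\sigma=0$, and suppose that the optimal value $g(\gamma)$ of (SO) were known. Choose any rule whose cost equals $g$ on all observations. A union bound over a supremum-norm $(\alpha/3)$-net gives $\mathbb P(|\ell_\pi-g|>\alpha)=\tilde O(\alpha^{-q}/n)$ with high probability. Summing over dyadic $\alpha\ge1/n$ gives regret $\tilde O(n^{-\min\{1,1/q\}})$. For Lipschitz rules on an interval this is $\tilde O(1/n)$, whereas Theorem 2 shows that order $n^{-2/3}$ is unavoidable when $g$ is unknown.

## 6 Extension to Dependent Data

Let $(\mathcal F_i)$ be a filtration, with $\mathcal F_i$ the information available before decision $i$. Write $\mathbb E_i$ and $\mathbb V_i$ for the conditional mean and variance. Each rule in a finite class $\Pi$ has an $\mathcal F_{i+1}$-measurable cost $\ell_i(\pi)\in[0,1]$, revealed after the decision.

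The decision maker chooses weights $\mu_i$ on $\Pi$ and pays $\bar\ell_i=\sum_\pi\mu_i(\pi)\ell_i(\pi)$. This is the mean cost of drawing a rule from $\mu_i$. In a convex problem, averaging the decisions costs no more.

Let $j_0=\lceil\log_2n\rceil$, $\mathcal H=\{2^{-j}:j\in[j_0]\}$ and $\kappa=\log(3|\Pi|j_0^2/\delta)$. The scheme runs in epochs, starting with $\eta=1/2$. Within an epoch it uses

$$\mu_i(\pi)\propto\exp\Big(-\frac\eta{52}\sum_{i'<i}\big(\ell_{i'}(\pi)+\eta\,\ell_{i'}(\pi)^2\big)\Big).$$

With $u_i(\pi)=\bar\ell_i-\ell_i(\pi)$, it monitors

$$W(\pi,\theta)=\sum_i\big(u_i(\pi)-\theta u_i(\pi)^2\big).$$

Both sums run over the current epoch. As soon as $W(\pi,\theta)>107\kappa/\theta$ for some $\pi$ and some $\theta\in\mathcal H$ with $\theta\le\eta$, the scheme halves $\eta$ and starts a new epoch. This cannot happen once $\eta\le1/n$.

**Theorem 3 (Regret Bound for Dependent Data).** *Let $n\ge2$. Suppose that some $\pi^\star\in\Pi$ satisfies $\mathbb E_i\ell_i(\pi^\star)\le\mathbb E_i\ell_i(\pi)$ almost surely, for all $i\in[n]$ and $\pi\in\Pi$. Let $\Sigma=\sum_{i=1}^n\mathbb V_i[\ell_i(\pi^\star)]$. With probability at least $1-\delta$,*

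$$\sum_{i=1}^n\mathbb E_i\big[\bar\ell_i-\ell_i(\pi^\star)\big]\le C\big(\sqrt{\kappa\,\Sigma\log n}+\kappa\big).$$

The proof is in Appendix E. The conditional mean of the optimal cost may move arbitrarily from one period to the next.

## 7 Concluding Remarks

When a finite or parametric class contains an optimal rule, the variance explained by side information need not appear in the regret, even if it cannot be estimated. For richer classes, Theorem 2 quantifies the remaining price up to logarithms.

Our guarantees are averages over covariates or periods, so they do not replace guarantees at one prescribed $\gamma$. They also require bounded losses that can be evaluated in hindsight for every decision. We leave open the extension to heavy-tailed costs and the exact logarithmic factor in Theorem 2.

# Appendices

## A Proof of Proposition 1

Let $f_\pi=\ell_\pi+\eta\ell_\pi^2-\ell_{\bar\pi}-\eta\ell_{\bar\pi}^2$. Then $|f_\pi|\le2$ and $|f_\pi|\le3|\ell_\pi-\ell_{\bar\pi}|$. Put $a=\eta/36$ and

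$$S=\sup_{\pi\in\Pi}\big\{(\mathbb E-\hat{\mathbb E}_1)f_\pi-a\,\mathbb E f_\pi^2\big\}.$$

For $\pi=\hat\pi_\eta$ we have $\hat{\mathbb E}_1f_\pi\le1/n$. Writing $r=r(\hat\pi_\eta,\bar\pi)$ and using Lemma 1, we obtain

$$G(\hat\pi_\eta)-G(\bar\pi)+\frac\eta2r^2-2\eta V(\bar\pi)\ \le\ \mathbb E f_{\hat\pi_\eta}\ \le\ \frac\eta4r^2+S+\frac1n.$$

It therefore suffices to show that, with probability at least $1-\delta/2$,

$$S\le C\left(\eta t^2+J(t)+\frac{H(t)+\log(2/\delta)}{\eta n}\right).\tag{A.1}$$

Let $g_\pi=f_\pi-\frac a2f_\pi^2$ and $b=a/8$. Pointwise, $|g_\pi|\le2|f_\pi|$ and $|g_\pi-g_{\pi'}|\le4|\ell_\pi-\ell_{\pi'}|$. Moreover,

$$(\mathbb E-\hat{\mathbb E}_1)f_\pi-a\mathbb Ef_\pi^2=(\mathbb E-\hat{\mathbb E}_1)g_\pi-\frac a2(\mathbb E+\hat{\mathbb E}_1)f_\pi^2\le(\mathbb E-\hat{\mathbb E}_1)g_\pi-b(\mathbb E+\hat{\mathbb E}_1)g_\pi^2.$$

We now symmetrize. Jensen's inequality replaces $\mathbb E$ by an average over an independent sample. Exchanging paired observations at random introduces signs $\zeta$ in the linear term and leaves the quadratic term unchanged. The Cauchy–Schwarz inequality then gives, for $\theta>0$,

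$$\mathbb Ee^{\theta S}\le\mathbb Ee^{2\theta T},\qquad T=\sup_\pi\big\{\langle\zeta,g_\pi\rangle_n-b\|g_\pi\|_n^2\big\}.$$

Condition on the data. The vectors $g_\pi$ have a $4t$-net $\mathcal N$ of size at most $e^{H(t)}$. If $\|g-v\|_n\le4t$, then $\|g\|_n^2\ge\frac12\|v\|_n^2-16t^2$. Hence $T\le T_1+T_2+16bt^2$, where

$$T_1=\max_{v\in\mathcal N}\Big\{\langle\zeta,v\rangle_n-\frac b2\|v\|_n^2\Big\},\qquad T_2=\sup_{\|g_\pi-g_{\pi'}\|_n\le4t}\langle\zeta,g_\pi-g_{\pi'}\rangle_n.$$

Take $\lambda=bn$. The bound $\mathbb E_\zeta e^{\lambda\langle\zeta,v\rangle_n}\le e^{\lambda^2\|v\|_n^2/(2n)}$ gives $\mathbb E_\zeta e^{\lambda T_1}\le e^{H(t)}$. The differences defining $T_2$ have $16u$-nets of size at most $e^{2H(u)}$. Thus (F2) gives $\log\mathbb E_\zeta e^{\lambda T_2}\le C\lambda(J(t)+bt^2)$.

With $\theta=\lambda/4$, another use of Cauchy–Schwarz yields

$$\log\mathbb Ee^{\theta S}\le\tfrac12H(t)+C\theta\big(J(t)+bt^2\big).$$

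Markov's inequality proves (A.1). ∎

## B Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Condition on the first half of the data. For each pair of candidates, with $r=r(\pi,\pi')$, apply (F1) to

$$\ell_\pi-\ell_{\pi'},\qquad(\ell_\pi-\ell_{\pi'})^2,\qquad\ell_\pi^2-\ell_{\pi'}^2.$$

Each function is bounded by one and has second moment at most $4r^2$. With probability at least $1-3m^2e^{-n\varepsilon^2}=1-\delta/2$, every one of these validation means is within $3\varepsilon r+\varepsilon^2$ of its expectation. We work on this event.

The bound for the second function implies $r-4\varepsilon\le\hat r\le r+\frac32\varepsilon$. Combining this with the bound for the first function gives

$$\pi'\text{ beats }\pi\quad\Longrightarrow\quad G(\pi)-G(\pi')\ge\varepsilon r,\tag{B.1}$$

$$\pi'\text{ does not beat }\pi\quad\Longrightarrow\quad G(\pi)-G(\pi')\le7\varepsilon r+24\varepsilon^2.\tag{B.2}$$

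Start at any candidate $\pi$, and repeatedly move to a candidate that beats the current one. The validation mean strictly decreases, so the process stops at an unbeaten candidate $\pi_0$. Summing (B.1) and using the triangle inequality gives $\varepsilon r(\pi,\pi_0)\le G(\pi)-G(\pi_0)$. In particular, $\operatorname{Reg}(\pi_0)\le\operatorname{Reg}(\pi)$. By (1),

$$\varepsilon\sqrt{V(\pi_0)}\le\varepsilon\sqrt{V(\pi)}+\varepsilon r(\pi,\pi_0)\le\varepsilon\sqrt{V(\pi)}+G(\pi)-G(\pi_0).\tag{B.3}$$

Now let $r=r(\hat\pi,\pi_0)$. Since $\pi_0$ is unbeaten, $\hat{\mathbb E}_2[\ell_{\hat\pi}^2-\ell_{\pi_0}^2]\le0$. Lemma 1 and the bound for the third function give

$$\tfrac12r^2-2V(\pi_0)\le3\varepsilon r+\varepsilon^2,$$

so $r\le2\sqrt{V(\pi_0)}+7\varepsilon$. Since $\hat\pi$ is also unbeaten, (B.2) gives

$$G(\hat\pi)\le G(\pi_0)+14\varepsilon\sqrt{V(\pi_0)}+73\varepsilon^2.$$

Substituting (B.3) and using $G(\pi_0)\ge0$ completes the proof. ∎

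*Proof of Theorem 1.* We may assume that $\kappa$ is finite. The number

$$\min\left\{1,\sqrt{\frac{\kappa}{n(V(\bar\pi)+t^2)}}\right\}$$

lies in $[1/(2n),1]$, so the grid contains an $\eta$ within a factor two of it. This choice is deterministic. Let $\pi$ be the corresponding candidate from $\Pi_k$, and let

$$A=G(\bar\pi)+2\eta V(\bar\pi)+C\left(\eta t^2+J_k(t)+\frac\kappa{\eta n}\right).$$

The choice of $\eta$ bounds $A$ by a constant multiple of the bracket in (2).

Proposition 1 involves only the difference $G(\pi)-G(\bar\pi)$, so it applies to $\Pi_k$. With probability at least $1-\delta/2$, it gives $G(\pi)\le A$ and $r(\pi,\bar\pi)^2\le4A/\eta$. By (1),

$$V(\pi)\le2V(\bar\pi)+2r(\pi,\bar\pi)^2+G(\pi)\le10A/\eta.$$

Also, $\varepsilon^2\le3\kappa/n\le C\eta A$. Proposition 2 now gives $G(\hat\pi)\le CA$ with total probability at least $1-\delta$, which is (2).

For (3), add the constant $\operatorname{Reg}-G\in[0,\operatorname{Reg}(\bar\pi)]$ to both sides and use $\sqrt{\operatorname{Reg}(\bar\pi)\kappa/n}\le\operatorname{Reg}(\bar\pi)+\kappa/n$. ∎

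## C Proof of Corollary 2

Let $\omega=(\sigma_\star^2\tau)^{2/(p'+4)}+\tau^{2/(p'+2)}$. We may assume $\omega\le1$. Put $\lambda=\min\{1,\omega/\sigma_\star^2\}$, with $\lambda=1$ if $\sigma_\star=0$. The definition of $\omega$ gives

$$\tau\,\omega^{-p'/2}\le\lambda\omega.\tag{C.1}$$

We first construct a comparator. Let $F=f_1+\lambda f_2$. For each $x$, the function $F(x,v)-L\|v\|^2$ is concave on the unit ball. For each $v$, choose a minimizer $x(v)$ of $F(\cdot,v)$, and define

$$\Phi(v)=F(x(v),v)-L\|v\|^2,\qquad g(v)=\nabla_2F(x(v),v)-2Lv,\qquad A_v(v')=\Phi(v)+g(v)^\top(v'-v).$$

Here $\nabla_2$ is the gradient in the second argument. Concavity gives

$$\Phi(v')\le F(x(v),v')-L\|v'\|^2\le A_v(v').\tag{C.2}$$

The points $v-g(v)/L$ lie in the ball of radius $5$. For $h=20\sqrt\omega$, they have an $h$-net, indexed by $v_1,\dots,v_k$, with $k\le\omega^{-p'/2}$. Indeed, one point suffices if $h\ge10$, and otherwise $(1+10/h)^{p'}\le(20/h)^{p'}$ points suffice. By (C.1), $k\le1/\tau\le n$.

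For any $v$ and its net point $v_j$, the inequality $\Phi(v_j)\le A_v(v_j)$ yields

$$A_{v_j}(v)-\Phi(v)\le(g(v_j)-g(v))^\top(v-v_j)\le\frac L4\Big\|v-v_j+\frac{g(v_j)-g(v)}L\Big\|^2\le100L\omega.$$

Let $\bar\pi(\gamma)=x(v_j)$, where $j$ is the first minimizer of $A_{v_j}(U\gamma)$. Then $\bar\pi\in\Pi_k$. By (C.2), $F(\bar\pi(\gamma),U\gamma)\le\min_xF(x,U\gamma)+100L\omega$. Comparing with $\pi^\star$ and taking expectations gives

$$\operatorname{Reg}(\bar\pi)+\lambda\sigma^2(\bar\pi)\le\lambda\sigma_\star^2+100L\omega\le101L\omega.\tag{C.3}$$

We next bound the entropy. On $n$ points, the indices $j(\gamma)$ are determined by the signs of at most $nk^2$ linear forms in $k(p+1)$ parameters. There are at most $(2nk^2+1)^{k(p+1)}$ such sign patterns. Dividing $[0,1]^d$ into $n^d$ cubes handles each of the $k$ decisions. Thus $H_k(1/n)\le Ck(p+d)\log n$.

With $t=1/n$, inequality (C.1) gives $\kappa/n\le Ck\tau\le C\lambda\omega$. Substituting this and (C.3) into (3) proves the claim. ∎

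## D Proof of Theorem 2

### D.1 Upper Bound

Write $\rho=\rho_n(\sigma)$ and $\Lambda=\log(2nd)$. Apply (F3) to the at most $nd$ pairs formed by an observed covariate and a coordinate. When $D(c_0u)\ge n$, use instead the trivial bound $H(u)\le n\log(2/u)$. Since the loss is Lipschitz, we obtain

$$H(u)\le Cn\Lambda^2s(c_0u)^2\qquad(1/n\le u\le1).\tag{D.1}$$

Let $\alpha_0=\inf\{\alpha>0:\alpha\ge\sigma+s(\alpha)\}$. The condition $D(1/4)\ge1$ gives

$$\alpha_0\ge\min\{1/4,n^{-1/2}\},\qquad \sigma/\sqrt n+1/n\le8\rho.\tag{D.2}$$

The function $s$ is nonincreasing. Hence $\alpha s(\alpha)\le\rho$ for $\alpha<\alpha_0$, and $s(\alpha)(\sigma+s(\alpha))\le\rho$ for $\alpha>\alpha_0$. Applying the first inequality at $\alpha/3$ shows that $\alpha s(\alpha)\le3\rho$ for $\alpha\le2\alpha_0$.

Take $t=\min\{1,2\alpha_0/c_0\}\ge1/n$ and $s_0=s(2\alpha_0)$. By (D.1) and $H(1)=0$, we have $H(t)\le Cn\Lambda^2s_0^2$. Therefore

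$$(\sigma+t)\sqrt{\frac{H(t)}n}+\frac{H(t)}n\le C\Lambda^2\rho,\qquad J(t)\le\frac1n+C\Lambda\int_{1/n}^t\frac\rho u\,du\le C\Lambda^2\rho.$$

With $\delta=1/n$, the remaining part of $\kappa$ is at most $C\Lambda$. In view of (D.2), it remains to show that $t/\sqrt n\le C\rho$. If $s(\alpha_0/2)=0$, then $\alpha_0\le2\sigma$, and (D.2) applies. Otherwise $s(\alpha_0/2)\ge n^{-1/2}$, so $\alpha_0/\sqrt n\le2\rho$.

Now apply (3) with $\bar\pi=\pi^\star$. The failure event adds at most $1/n\le8\rho$ to the expected regret.

### D.2 Lower Bound

Fix $\alpha$ with $D(\alpha)\ge1$, and set

$$N=\min\{D(\alpha),n\},\quad s=\sqrt{N/n},\quad a=\min\{\alpha,\sigma+s\},\quad a_0=\min\{a,\sigma\},\quad c=1/60.$$

Then $a\le1/2$ and $0\le a-a_0\le s$. Choose $N$ shattered pairs $(\gamma_{0,i},j_i)$ with levels $b_i\in[0,1]$. Define the disjoint cells $B_i=\{\gamma_{0,i}\}\times[(i-1)/N,i/N)$.

*The loss.* Outcomes are triples $\xi=(i,y,z)\in[N]\times[1/8,7/8]\times\{\pm1\}$. Let $\psi$ denote projection onto $[-a,a]$, and put

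$$\ell(x,\xi)=y+c\Big[z\,\psi(x_{j_i}-b_i)+\chi\,\big(|x_{j_i}-b_i|-a\big)_+\Big].$$

We take $\chi=1$ if $\Pi$ is convex, and $\chi=0$ otherwise. The loss is $1$-Lipschitz and lies in $[0,1]$. For $\chi=1$ it is convex, because the bracket has successive slopes $-1$, $z$ and $1$.

For each $\theta\in\{\pm1\}^N$, shattering provides $\pi^\theta\in\Pi$ with $\theta_i(\pi^\theta_{j_i}(\gamma_{0,i})-b_i)\ge a$ for all $i$. If $\Pi$ is convex, we can and do require equality. To see this, consider the convex hull of the $2^N$ vectors $(\pi^\theta_{j_i}(\gamma_{0,i})-b_i)_i$. Its support function is at least $a\|\cdot\|_1$, so it contains $[-a,a]^N$.

*The distributions.* Given $\theta$ and a function $w$ with values in $[1/4,3/4]$, define $\mathbb P_{\theta,w}$ as follows. Draw $i$ uniformly from $[N]$ and $\gamma$ uniformly from $B_i$. Given these, draw a sign $z$ with mean $-cs\theta_i$, and set

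$$y=w(\gamma)-c(a-a_0)\theta_iz.$$

On $B_i$, the part of the conditional expected loss that depends on $x$ is

$$-c^2s\,\theta_i\psi(x_{j_i}-b_i)+c\chi\big(|x_{j_i}-b_i|-a\big)_+.$$

Thus $\pi^\theta$ solves (SO). Its cost is $w(\gamma)+ca_0\theta_iz$, whose conditional variance is at most $\sigma^2$. Every $\mathbb P_{\theta,w}$ is therefore admissible.

For any rule $\hat\pi$, let $T_i\in[-1,1]$ be the average of $\psi(\hat\pi_{j_i}(\gamma)-b_i)/a$ over $B_i$. Then

$$\operatorname{Reg}(\hat\pi)\ge\frac{c^2sa}N\sum_{i=1}^N(1-\theta_iT_i).\tag{D.3}$$

*The prior.* Draw $\theta$ uniformly. Cut each cell into $M$ equal intervals. Let $w$ be constant on each interval, with independent values drawn from the density

$$f(y)=4\cos^2\big(2\pi(y-\tfrac12)\big),\qquad y\in[1/4,3/4].$$

Let $\mathbb Q_\theta$ be the law of one observation when $w(\gamma)$ is replaced by a fresh draw from $f$. Two of the $2n$ covariates share an interval with probability at most $2n^2/M$. Given $\theta$, the law of the data is therefore within $2n^2/M$ of $\mathbb Q_\theta^{2n}$ in total variation.

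*Neighboring signs are hard to distinguish.* Let $\mathsf h$ denote the $L^2$ distance between square roots of densities. The function $\sqrt f$, extended by zero, is absolutely continuous, and its derivative has $L^2$ norm $2\pi$. Reversing $\theta_i$ shifts the conditional law of $y$ given $z$ by at most $2cs$, which contributes at most $4\pi cs$ to $\mathsf h$. It also reverses the mean of $z$, which contributes at most $\sqrt2\,cs$. Only the cell $B_i$ is affected. For neighboring $\theta,\theta'$, we obtain

$$\mathsf h^2(\mathbb Q_\theta,\mathbb Q_{\theta'})\le\frac{(4\pi+\sqrt2)^2c^2s^2}N\le\frac1{16n}.$$

The quantity $\mathsf h^2$ is subadditive over products, and total variation is at most $\mathsf h$. The two laws of the data are thus within $8^{-1/2}+4n^2/M\le1/2$ in total variation, for large $M$. It follows that $\mathbb E[\theta_iT_i]\le1/2$ for every $i$.

By (D.3), every procedure has average regret at least $c^2sa/2=sa/7200$ under the prior. Taking the supremum over $\alpha$ completes the proof. ∎

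## E Proof of Theorem 3

We use the following form of Freedman's inequality. If $X_i$ is $\mathcal F_{i+1}$-measurable and $|\theta X_i|\le1$, then with probability at least $1-e^{-\kappa}$, all partial sums satisfy

$$\sum\mathbb E_iX_i\le\sum X_i+\theta\sum\mathbb E_iX_i^2+\kappa/\theta.\tag{E.1}$$

This follows from $e^{-x}\le1-x+x^2$ on $[-1,1]$ and the maximal inequality for nonnegative supermartingales. It also applies to sums that begin at a stopping time.

Fix an epoch, with parameter $\eta$, and let $v_i=\sum_\pi\mu_i(\pi)(\ell_i(\pi)-\ell_i(\pi^\star))^2$. Summing over this epoch, define

$$R_\eta=\sum\mathbb E_iu_i(\pi^\star)\ge0,\qquad Q=\sum\mathbb E_iv_i,\qquad\Sigma_\eta=\sum\mathbb V_i[\ell_i(\pi^\star)].$$

*Step 1: exponential weights.* Let $\lambda=\eta/52$. Let $a_i(\pi)$ be the excess of $\ell_i(\pi)+\eta\ell_i(\pi)^2$ over its value at $\pi^\star$, and let $\bar a_i$ be its $\mu_i$-average. Since $\eta\le1/2$, we have $|a_i(\pi)|\le2|\ell_i(\pi)-\ell_i(\pi^\star)|$. Hence

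$$\frac1{|\Pi|}\le\frac1{|\Pi|}\sum_\pi e^{-\lambda\sum_ia_i(\pi)}=\prod_i\sum_\pi\mu_i(\pi)e^{-\lambda a_i(\pi)}\le\exp\Big(-\lambda\sum_i(\bar a_i-4\lambda v_i)\Big).$$

Apply (E.1) with $\theta=\lambda$ to $X_i=\bar a_i-4\lambda v_i$, which satisfies $|X_i|\le3\sqrt{v_i}$. This gives $\sum\mathbb E_i\bar a_i\le13\lambda Q+2\kappa/\lambda$.

The proof of Lemma 1, applied conditionally on $\mathcal F_i$, gives $\sum\mathbb E_i\bar a_i\ge R_\eta+\frac\eta2Q-2\eta\Sigma_\eta$. Therefore

$$R_\eta+\frac\eta4Q\le2\eta\Sigma_\eta+\frac{104\kappa}\eta.\tag{E.2}$$

*Step 2: the monitored quantities.* We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $\mathbb E_iu_i(\pi)\le\mathbb E_iu_i(\pi^\star)$. Thus $\exp(\theta(W(\pi,\theta)-R_\eta))$ is a supermartingale during the epoch. With probability at least $1-e^{-\kappa}$,

$$W(\pi,\theta)\le R_\eta+\kappa/\theta.\tag{E.3}$$

Next apply (E.1) to $X_i=u_i(\pi^\star)-\theta u_i(\pi^\star)^2$. Since $u_i(\pi^\star)^2\le v_i$ and $|X_i|\le\frac32\sqrt{v_i}$, we obtain

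$$R_\eta\le W(\pi^\star,\theta)+4\theta Q+\kappa/\theta.\tag{E.4}$$

There are at most $j_0$ epochs, with at most $3|\Pi|j_0$ events in each. With probability at least $1-\delta$, inequalities (E.2)–(E.4) therefore hold at all times, for all epochs, all $\pi\in\Pi$ and all $\theta\in\mathcal H$.

*Step 3: the penalty does not become too small.* If an epoch triggers a restart, then (E.3) and (E.2) give

$$106\kappa/\eta\le R_\eta\le2\eta\Sigma+104\kappa/\eta.$$

Hence $1/\eta\le\sqrt{\Sigma/\kappa}$ for that epoch. The parameters decrease geometrically, so the sum of $\kappa/\eta$ over all epochs is at most $4\kappa+4\sqrt{\kappa\Sigma}$.

*Step 4: the regret of an epoch.* Each period increases $W$ by at most one. At the end of any epoch, $W(\pi^\star,\theta)\le108\kappa/\theta$ for every grid point $\theta\le\eta$. By (E.2), $Q\le8\Sigma_\eta+416\kappa/\eta^2$. Inequality (E.4) then gives

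$$R_\eta\le C\big(\kappa/\theta+\theta\Sigma_\eta+\kappa/\eta\big).$$

Choose the largest grid point $\theta\le\min\{\eta,\sqrt{\kappa/\Sigma_\eta}\}$. One exists because $\Sigma_\eta\le n$ and $\kappa\ge1$. It follows that $R_\eta\le C(\sqrt{\kappa\Sigma_\eta}+\kappa/\eta)$. Summing over the at most $j_0$ epochs, and using Cauchy–Schwarz and Step 3, proves the theorem. ∎
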